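# Full Normalization with Designed Batches: Faster Rates and Near-Optimality on Every Bounded Dataset

Claude

*Autonomous unpublished manuscript*

**Abstract.** Full Normalization (FN) replaces the batch statistics of a neural network by statistics of the whole dataset. Lian and Liu proved that their algorithm for FN reduces the squared gradient norm at rate $K^{-1/5}$ after $K$ network evaluations. The best later rate that is uniform in the dataset size is $K^{-2/3}$. We show that the same Lipschitz hypothesis on the layers gives the faster rate $K^{-(2p+4)/(3p+4)}$ for samples in $\mathbb R^p$ with bounded variance, and that this rate is optimal. The constants do not depend on $p$, the widths, the number of parameters or the number of samples. More generally, we determine the complexity of FN on each individual dataset of bounded diameter, up to logarithmic factors, in terms of its truncated $k$-median costs.

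## 1 Introduction

Batch Normalization (BN) [14] standardizes the input of a layer using the current mini-batch. Lian and Liu [18] observed that the objective being minimized then changes with the way batches are formed. They proposed the FN objective, which takes every statistic over the full dataset, and gave an algorithm for it called MCSGD. Three observations suggest that the complexity of this objective is still not settled.

**The known rates have reached the generic lower bounds.** MCSGD needs $O(\epsilon^{-10})$ evaluations to reach gradient norm $\epsilon$. On $N$ samples, nested variance reduction needs $O(\min\{\epsilon^{-3},N+\sqrt N\epsilon^{-2}\})$ [24]. Both terms have matching lower bounds in the usual stochastic and finite-sum models [2, 20].

**Those models treat a sample as an index.** In FN, all samples go through the same Lipschitz layers. Nearby samples therefore have nearby statistics and gradients.

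**Distances between samples are known before training.** Computing them requires no evaluation of the network.

This raises two questions:

1. Can a careful construction of the batches beat $\epsilon^{-3}$?
2. What is the best rate on a given dataset?

We answer both:

1. For samples in $\mathbb R^p$, the worst-case complexity is
$$\Theta\big(\min\{\epsilon^{-3+2/(p+2)},\ \sqrt N\epsilon^{-2}\}\big).$$
2. On every dataset of diameter at most one, the complexity is $\kappa(\epsilon)\epsilon^{-2}$ up to powers of $\log(1/\epsilon)$. Here $\kappa$ is an explicit function of the distances between samples.
3. With more smoothness in the input, the optimal exponent decreases towards $2$, the exponent of exact gradient descent.

The lower bounds hold for all randomized algorithms, even those that know the dataset and evaluate the network on synthetic inputs.

## 2 Related work

We begin with *normalization by running statistics*. MCSGD [18] keeps a moving average for every layer. Moving averages of backward statistics appear in [22]. We also track both kinds, updating states, multipliers and parameters together as is done for bilevel problems in [10].

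The second topic is *multilevel compositional optimization*. The rates in [23] deteriorate with depth. Complexity $O(\epsilon^{-4})$ at every depth is obtained in [8, 17]. The best previous bounds are $O(\epsilon^{-3})$ [16, 24] and $O(N+\sqrt N\epsilon^{-2})$ [24]. They rest on the difference estimators of [11, 19]. We nest such differences as in [25], and arrange them in a binary tree as in [4].

The third is *the use of data geometry*. Neighbors and clusters are exploited for convex single-level problems in [1, 13]. The closest work in spirit is [15], which uses smoothness in low-dimensional data for strongly convex risks. The batch estimator below combines known ideas: an approximant as a control variate [6, 9], and sampling according to the distance from cluster centers [5]. Our step is to match the clustering scale to the distance travelled by the parameters. To our knowledge, the resulting rates and their optimality are new even without normalization layers.

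The last is *lower bounds*. We use randomly rotated chains [7] and smooth gates like those of [2]. From Peng, Tang and Jia [20] we take the use of one radially compressed block per stage, with a weak signal spread over many samples. Their signal is stored in a sign table. Ours must be a smooth function on a prescribed dataset. We build it from rank-one matrices, using the rank–trace argument that underlies Vybíral's quadrature bounds [21].

## 3 Review the FN objective

Let $\mathcal D$ be a multiset of $N$ samples in $\mathbb R^p$, labels included, and let $\mathbb E_\xi$ denote the average over $\mathcal D$. We number the layers from the input. The general objective of [18] is
$$
x_0(\xi)=\xi,\qquad x_i(\xi)=F_i\big(w^i;\,x_{i-1}(\xi);\,\mathbb E_{\xi'}e_i(x_{i-1}(\xi'))\big),\qquad f(w)=\mathbb E_\xi\, x_n(\xi). \tag{1}
$$
Here $w=(w^1,\dots,w^n)$, the map $e_i$ specifies the statistics of layer $i$, and $x_n$ is the scalar loss.

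A **pass** evaluates each $F_i$ and $e_i$, with first derivatives, at one point. Forward and backward propagation of one sample is one pass. An iteration of MCSGD takes a constant number of passes at fixed depth. The main theorem of [18] and its corollary bound the average of $\mathbb E\|\nabla f\|^2$ over $K$ iterations by $O(K^{-1/5})$.

## 4 Batch complexity of a dataset

**Truncated clustering costs.** For $h\in(0,\infty]$ and an integer $b\ge1$, let
$$
q_h(b)=\min_{S\subset\mathcal D,\ 1\le |S|\le b}\ \mathbb E_\xi\min\{\operatorname{dist}(\xi,S),h\}.
$$
Fix $\epsilon=2^{-J}$ with $J\ge1$. Put $h_j=2^j\epsilon$ for $0\le j<J$, and $h_J=\infty$. Define
$$
b_j=\min\{b\ge1:\ q_{h_j}(b)\le\epsilon\sqrt b\},\qquad \kappa_j=2^{-j}b_j,
$$
$$
\kappa(\epsilon)=\max_{0\le j\le J}\kappa_j,\qquad 
\bar\kappa(\epsilon)=\Big(\sum_{j=0}^J\sqrt{\kappa_j}\Big)^2\le(J+1)^2\kappa(\epsilon). \tag{2}
$$
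The algorithm will use a batch of roughly $b_j$ samples once every $2^j$ iterations, so $\kappa_j$ measures the cost per iteration of scale $j$.

**A batch for each scale.** Let $S_j$ attain $q_j:=q_{h_j}(b_j)$. Let $[\xi]$ be a point of $S_j$ nearest to $\xi$, and put $\rho(\xi)=\min\{\|\xi-[\xi]\|,h_j\}$. Draw $\xi_1,\dots,\xi_{M_j}$ independently from $\mathcal D$, with probabilities proportional to $\rho$. For a vector-valued function $G$, set
$$
\mathcal A_j[G]=\mathbb E_\xi G([\xi])+\frac{q_j}{M_j}\sum_{k=1}^{M_j}\frac{G(\xi_k)-G([\xi_k])}{\rho(\xi_k)}.
$$
The sum is omitted if $q_j=0$. This estimator is unbiased for $\mathbb E_\xi G$ and uses at most $b_j+M_j$ values of $G$.

Suppose $\|G(\xi)-G(\xi')\|\le A\min\{\|\xi-\xi'\|,h_j\}$. Then each summand has norm at most $A$, so
$$
\mathbb E\|\mathcal A_j[G]-\mathbb E_\xi G\|^2\le A^2\epsilon^2\,b_j/M_j. \tag{3}
$$

**The batches can be prepared efficiently.** Computing $q_h$ is a metric $k$-median problem, which has polynomial-time constant-factor approximations [3]. Approximate centers change only the constant in (3). This preprocessing does not involve the network and is not counted as passes.

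## 5 Solving the FN objective via designed batches

### 5.1 Formulation

Replace the averages in (1) by free variables $u=(u_1,\dots,u_n)$. Denote the resulting states by $x_i(w,u;\xi)$, and let $\mathbf e_i(w,u;\xi)=e_i(x_{i-1}(w,u;\xi))$. Introduce multipliers $\lambda_i$ and put
$$
\mathcal L(w,u,\lambda;\xi)=x_n(w,u;\xi)+\sum_{i=1}^n\langle P\lambda_i,\mathbf e_i(w,u;\xi)\rangle,
$$
where $P$ projects onto the centered ball of radius $\Lambda$. Collect the quantities to be tracked, and their update map, as
$$
y=(u_1,\dots,u_n,\lambda_n,\dots,\lambda_1,g),
$$
$$
\Phi(w,y;\xi)=(\mathbf e_1,\dots,\mathbf e_n,\nabla_{u_n}\mathcal L,\dots,\nabla_{u_1}\mathcal L,\nabla_w\mathcal L).
$$
One pass computes $\Phi$. Each block of $\Phi$ depends only on $w$, $\xi$ and the earlier blocks of $y$. Write $\bar\Phi=\mathbb E_\xi\Phi$ and $z=(w,y)$.

**Algorithm 1 (Compositional gradient descent with designed batches).**

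*Input:* $w_0$, $\epsilon=2^{-J}$, a learning rate $\gamma$, and $\beta\in(0,1]$.

1. Set $T=\epsilon^{-2}$ and $M_j=\lceil \beta^{-1}b_j\sqrt{\bar\kappa/\kappa_j}\rceil$.
2. Let $\xi_0$ be a sample nearest to the dataset mean. Solve $y_0=\Phi(w_0,y_0;\xi_0)$ block by block.
3. For $t=0,\dots,T-1$:
   - Let the *level* $j=j(t)$ be the largest $j\le J$ such that $2^j$ divides $t$.
   - If $j=J$, set $y_{t+1}=\mathcal A_J[\Phi(z_t;\cdot)]$.
   - If $j<J$, let $s=t-2^j$ and set $y_{t+1}=y_{s+1}+\mathcal A_j[\Phi(z_t;\cdot)-\Phi(z_s;\cdot)]$.
   - Set $w_{t+1}=w_t-\gamma g_t$, where $g_t$ is the last block of $y_t$.

**Remark 1.** Each call to $\mathcal A_j$ makes fresh draws, and one batch serves all layers. Only $O(J)$ past states need to be stored.

### 5.2 Theoretical analysis

**Assumption 1.**

1. Every $F_i$ and $e_i$, and its first derivative, is $L$-Lipschitz jointly in its arguments, where $L\ge1$.
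2. $f(w_0)-\inf f\le\Delta$, where $\Delta>0$.
3. $\mathbb E_\xi\|\xi-\mathbb E_\xi\xi\|^2\le1$.

The first two items are Assumptions 1-4 and 1-5 of [18]. We apply the first one also to the input of the first layer, and this is the source of the gain. When the statistics of that layer include the mean of the sample, the third item follows from the variance condition of [18] by rescaling the inputs. We assume nothing about a gradient oracle.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $n,L,\Delta$. The first lemma identifies the point that $y_t$ follows.

**Lemma 1 (Fixed point).** *Under Assumption 1 there is a choice of $\Lambda=\Lambda(n,L)$ with the following properties.*

1. *$\Phi$ is $C$-Lipschitz in $(w,y,\xi)$.*
2. *There is a norm with $c\|\cdot\|\le\|\cdot\|_\circ\le\|\cdot\|$ in which every $\Phi(w,\cdot;\xi)$ is $\frac12$-Lipschitz.*
3. *The fixed point $y^*(w)$ of $\bar\Phi(w,\cdot)$ is $C$-Lipschitz in $w$, and its last block is $\nabla f(w)$.*

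**Lemma 2 (Approximation error).** *Under Assumption 1, if $\beta$ is a sufficiently small constant, then for every $\gamma>0$,*
$$
\sum_{t<T}\mathbb E\|y_t-y^*(w_t)\|^2\le C\Big(1+\sum_{t<T}\mathbb E\|w_{t+1}-w_t\|^2\Big).
$$

The descent of $f$ absorbs the sum on the right, which gives the main upper bound.

**Theorem 3 (Convergence).** *Under Assumption 1 there are constants $\beta,\gamma$ such that Algorithm 1 makes at most $C\bar\kappa(\epsilon)\epsilon^{-2}$ passes and satisfies*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le C\epsilon^2 .
$$

Bounding $\bar\kappa$ gives a rate that can be compared directly with $K^{-1/5}$ and $K^{-2/3}$.

**Corollary 4.** *Under Assumption 1, $\bar\kappa(\epsilon)\le C\min\{\sqrt N,\epsilon^{-p/(p+2)}\}$. Hence, for any budget of $K\ge C$ passes, a suitable $\epsilon$ gives*
$$
\frac1T\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le C\min\Big\{K^{-\frac{2p+4}{3p+4}},\ \frac{\sqrt N}{K}\Big\}.
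$$

The exponent is $6/7$ for $p=1$, is $4/5$ for $p=2$, and exceeds $2/3$ for every $p$.

**Remark 2 (Intrinsic dimension and outliers).** Let $\mathcal D$ have diameter at most one, in any ambient dimension. Suppose that, apart from a fraction $\alpha$ of outliers, it is covered by $O(r^{-p_0})$ balls of radius $r$ for every $r\le1$. Then $q_{h_j}(b)\le O(b^{-1/p_0})+\alpha2^j\epsilon$. Thus $b_j\le4^j$ and $b_j=O(\epsilon^{-2p_0/(p_0+2)}+\alpha^24^j)$. Summing in (2), Theorem 3 gives $O(\epsilon^{-3+2/(p_0+2)}+\alpha^2\epsilon^{-3})$ passes.

We now state the matching lower bounds. Let $\mathcal K_{\mathcal D}(\epsilon)$ be the least number of passes with which some randomized algorithm guarantees $\mathbb E\|\nabla f(\hat w)\|^2\le\epsilon^2$ for its output $\hat w$. The algorithm knows $\mathcal D$ and may query arbitrary points. The guarantee must hold for all $n$-layer networks satisfying Assumption 1, of any widths and parameter dimension.

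**Theorem 5 (Optimality).** *Let $\epsilon=2^{-J}\le c$.*

*(a) For every dataset of diameter at most one,*
$$
cJ^{-3}\,\kappa(\epsilon)\,\epsilon^{-2}\ \le\ \mathcal K_{\mathcal D}(\epsilon)\ \le\ CJ^{2}\,\kappa(\epsilon)\,\epsilon^{-2}.
$$

*(b) For all $N$ and $p$, the supremum of $\mathcal K_{\mathcal D}(\epsilon)$ over datasets of $N$ samples in $\mathbb R^p$ satisfying Assumption 1-3 is within constant factors of*
$$\epsilon^{-2}\min\{\sqrt N,\epsilon^{-p/(p+2)}\}.$$

The same proofs also cover smoother networks.

**Corollary 6.** *Fix $p$, an integer $k\ge1$ and $L_k>0$. Restrict to datasets in the unit ball and to networks that also satisfy $\|D_\xi^k\Phi\|\le L_k$ everywhere. For small $\epsilon$, the worst-case complexity is*
$$\Theta\big(\epsilon^{-2}\min\{\sqrt N,\epsilon^{-p/(p+2k)}\}\big),$$
*with constants that may also depend on $p,k,L_k$.*

## 6 Conclusion

The cost of optimizing the FN objective is governed by how well the dataset can be clustered at each scale. Batches built from these clusterings beat the $\epsilon^{-3}$ bound in every fixed data dimension, and they are optimal up to logarithms on every dataset of bounded diameter. The hard networks use no statistics, so at fixed depth normalization does not change the optimal exponent.

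The gain disappears on well-separated high-dimensional data, and Theorem 5 shows that this is unavoidable. Our constants may grow exponentially with depth. As in [18], the smoothness hypothesis excludes ReLU. We have not tested the method experimentally.

# Supplementary Materials

## A Proofs

All lower bounds come from the following lemma.

**Lemma 7.** *Let $b\ge1$ and $0<\ell\le1$. Let $\psi$ be a smooth map from $\mathbb R^p$ to a finite-dimensional Euclidean space with $\|D^i\psi\|\le\ell^{-i}$ for $i=0,1,2$. Suppose that $\Sigma=\mathbb E_\xi\psi(\xi)\psi(\xi)^\top$ satisfies*
$$\operatorname{tr}\Sigma=m>0,\qquad \|\Sigma\|_{\rm op}\le 2m/b.$$
*Then, for $0<\delta\le\ell m/\sqrt b$,*
$$\mathcal K_{\mathcal D}(c\delta)\ge \frac{b}{5000\,\delta\ell}.$$

### Proof to Lemma 7

In this proof $C$ denotes absolute constants.

*Step 1: a direction that few samples cannot reveal.* For a symmetric matrix $X$, let $\iota(X)=(X,\operatorname{tr}X/\sqrt b)$. We view this as an element of a Euclidean space $\mathcal H$, using the Frobenius norm on the first component. Put
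$$
\phi(\xi)=\frac{\iota(\psi(\xi)\psi(\xi)^\top)}{\|\iota(\Sigma)\|},\qquad \bar\phi=\mathbb E_\xi\phi,\qquad A=\frac{\sqrt b}{m}\ge1.
$$
Then $\|\bar\phi\|=1$. Since $\|\iota(\Sigma)\|\ge1/A$, the product rule gives $\|D^i\phi\|\le CA\ell^{-i}$ for $i\le2$.

We have $\langle\iota(\Sigma),\iota(X)\rangle=\langle\Sigma+\frac mbI,X\rangle$, and $\|\Sigma+\frac mbI\|_{\rm op}\le3m/b$. The nuclear norm of $X$ is at most $\sqrt{\operatorname{rank}X}\,\|X\|_F$. Therefore
$$
|\langle\bar\phi,\iota(X)\rangle|\le3\sqrt{\operatorname{rank}(X)/b}\ \|\iota(X)\|.
$$
The vector $\phi(\xi)$ and all its first derivatives lie in the subspace
$$V_\xi=\{\iota(\psi(\xi)v^\top+v\psi(\xi)^\top):v\text{ arbitrary}\},$$
whose matrices have rank at most two. Let $s=1+\lfloor b/5000\rfloor$. If $V$ is a sum of at most $s-1$ such subspaces, the orthogonal projection onto $V$ satisfies
$$
\|P_V\bar\phi\|\le3\sqrt{2/5000}<1/16. \tag{4}
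$$

*Step 2: the network.* Fix smooth nonincreasing functions $\Gamma,\chi,\theta:\mathbb R\to[0,1]$ that pass from $1$ to $0$ on $[0,1]$, $[\frac14,\frac38]$ and $[\frac38,\frac12]$, respectively. Let $R=\lceil1/(\delta\ell)\rceil$. For $a\in[-1,1]^R$, define
$$
\sigma_t(a)=\sum_{l<t}\theta(a_l)^2,\qquad \Theta_t(a)=\Gamma(\sigma_t(a))\,\chi(a_t).
$$
If $\Theta_t$ or one of its derivatives is nonzero, then $\sigma_t<1$ and $a_t<3/8$. This forces $\sigma_l\ge1$ for all $l>t$, so at most one gate contributes at any point.

Where $\sigma_t<1$ we have $\|\nabla\sigma_t\|\le2\|\theta'\|_\infty$. The Hessian of $\sigma_t$ is diagonal and bounded. Hence the gradient and Hessian of $\Theta_t$ have norm at most $C$, whatever the value of $R$.

Let $C_1$ be an absolute bound on the gradient of $\sum_t\Theta_t(a)a_t$. Fix a smooth nondecreasing $\Psi$ that vanishes on $(-\infty,\frac18]$ and has $\Psi'\ge C_1+1$ on $[\frac14,\frac12]$.

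Let $O_1,\dots,O_R$ be independent uniformly random linear isometries from $\mathcal H$ into $\mathbb R^d$, with $d$ chosen below. For $\omega\in(\mathbb R^d)^R$, put
$$
\pi_t=\frac{\omega_t}{\sqrt{1+\|\omega_t\|^2}},\qquad v_t=O_t\bar\phi,\qquad a_t=\langle v_t,\pi_t\rangle,
$$
$$
U(\omega;\xi)=\sum_{t=1}^R\sqrt{1+\|\omega_t\|^2}-2\sum_{t=1}^R\Big[\Psi(a_t)+\Theta_t(a)\langle O_t\phi(\xi),\pi_t\rangle\Big].
$$
The first layer is $F_1(w;\xi;u)=c_0\delta\ell\,U(w/\ell;\xi)$. Later layers copy their input, all $e_i$ vanish, and $w_0=0$.

We check the first two items of Assumption 1. Each $\pi_t$ depends on its own block and has bounded first and second derivatives. So the terms of $U$ without a gate have total gradient at most $C\sqrt R$ and a block-diagonal Hessian of norm at most $C$. The one contributing gated term has first and second derivatives at most $CA$ in the variables $(\omega,\xi/\ell)$. Thus
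$$
\|DF_1\|\le Cc_0\delta(\sqrt R+A),\qquad \|D^2F_1\|\le Cc_0\delta A/\ell .
$$
Both are at most $Cc_0$, because $\delta\le\delta A\le\ell\le1$ and $R\le2/\delta^2$. Averaging over $\xi$ gives
$$
\bar U=\sum_t\sqrt{1+\|\omega_t\|^2}-2H(a),\qquad H(a)=\sum_t[\Psi(a_t)+\Theta_t(a)a_t].
$$
Hence $f(0)-\inf f\le Cc_0\delta\ell R\le 2Cc_0$. A small $c_0=c_0(L,\Delta)$ makes the network admissible.

*Step 3: the gradient is large whenever $a_R<1/2$.* Let $j$ be the first index with $a_j<1/2$, so that $\sigma_j=0$. If $a_j<1/4$, then $\partial_jH=\Psi'(a_j)+1\ge1$. Otherwise $\partial_jH\ge\Psi'(a_j)-C_1\ge1$.

Write $g=2\partial_jH\ge2$ and drop the index $j$. The $j$-th block of $\nabla\bar U$ is
$$
\pi-g\sqrt{1-\|\pi\|^2}\,(v-a\pi).
$$
There are three cases.

- If $\|\pi\|\le3/4$, its component along $v$ is at most $a-1.3(1-a^2)$. This is below $-1/4$ for $a\in[-\frac34,\frac12]$.
- If $\|\pi\|>3/4$ and $a\ge0$, its component orthogonal to $v$ has norm at least $\sqrt{\|\pi\|^2-a^2}>1/4$.
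- If $\|\pi\|>3/4$ and $a<0$, its inner product with $\pi$ is at least $\|\pi\|^2$, so its norm exceeds $3/4$.

Therefore $a_R<1/2$ implies $\|\nabla f\|\ge c_0\delta/4$.

*Step 4: each block costs $s$ passes.* Consider an algorithm that makes fewer than $sR$ passes. Fix its random seed and treat its output as one more query. Split the queries into consecutive groups of $s$.

Let $U_t$ be obtained from $U$ by deleting the bracketed terms of index greater than $t$, and replacing the $t$-th by $\Gamma(\sigma_t)\langle O_t\phi(\xi),\pi_t\rangle$. At a point where
$$
a_l<1/8\quad\text{for all }l\ge t, \tag{5}
$$
the functions $U$ and $U_t$ agree on a neighborhood. The value and first derivatives of $U_t$ at $(\omega,\xi)$ are determined by $O_1,\dots,O_{t-1}$ and the restriction of $O_t$ to $V_\xi$.

Simulate the algorithm, answering the queries of group $t$ with $U_t$ in place of $U$. Before a query in this group, reveal $O_1,\dots,O_{t-1}$ and $O_t|_V$, where $V$ is the sum of the spaces $V_\xi$ of the earlier queries in the group. This information determines the query.

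Each newly revealed subspace is determined by what was revealed before. By induction and rotation invariance, $O_t|_{V^\perp}$ is therefore conditionally a uniform isometry into $(O_tV)^\perp$, and the $O_l$ with $l>t$ remain uniform.

By (4), for every $l\ge t$ we can thus write $a_l\le1/16+Z_l$ with $\mathbb EZ_l^2\le1/(d-\dim\mathcal H)$. Chebyshev's inequality and a union bound show that (5) fails at some query with probability at most
$$256\,sR^2/(d-\dim\mathcal H).$$
Choose $d$ so that this is at most $1/2$.

When (5) never fails, the simulated and real runs coincide, and the output has $a_R<1/8$. By Step 3 and averaging, some fixed choice of the isometries gives $\mathbb E\|\nabla f(\hat w)\|^2\ge c_0^2\delta^2/32$. Hence $\mathcal K_{\mathcal D}(c_0\delta/6)\ge sR\ge b/(5000\,\delta\ell)$. ∎

### Proof to Lemma 1

By the chain rule and induction over the layers, $x_n$, the $\mathbf e_i$ and their first derivatives are $C$-Lipschitz in $(w,u,\xi)$. In particular, those derivatives are bounded by $C$.

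First omit the projection $P$. The system $y=\bar\Phi(w,y)$ is triangular, so it has a unique solution. Its first blocks are the true statistics $u^*(w)$. Its multipliers satisfy
$$\|\lambda_i^*\|\le C\Big(1+\sum_{l>i}\|\lambda_l^*\|\Big),$$
so they are bounded by a constant, which we take as $\Lambda$. The same point then solves the system with $P$. Since $P\lambda_i$ is bounded and Lipschitz in $\lambda_i$, item 1 follows.

Number the blocks $1,\dots,2n+1$, and put $\|y\|_\circ^2=\sum_i\tau^i\|y^{(i)}\|^2$ with $0<\tau<1$. Triangularity gives
$$
\|\Phi(w,y;\xi)-\Phi(w,\tilde y;\xi)\|_\circ^2\le C\sum_i\tau^i\sum_{l<i}\|y^{(l)}-\tilde y^{(l)}\|^2\le\frac{C\tau}{1-\tau}\|y-\tilde y\|_\circ^2 .
$$
A small constant $\tau$ proves item 2. It also follows that
$$\|y^*(w)-y^*(w')\|_\circ\le\tfrac12\|y^*(w)-y^*(w')\|_\circ+C\|w-w'\|,$$
so $y^*$ is $C$-Lipschitz.

Finally, for any fixed $\lambda$ whose blocks lie in the ball,
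$$f(w)=\mathbb E_\xi\mathcal L(w,u^*(w),\lambda;\xi)-\langle\lambda,u^*(w)\rangle.$$
Differentiate in $w$ and then set $\lambda=\lambda^*(w)$. The coefficient of $Du^*(w)$ is $\mathbb E_\xi\nabla_u\mathcal L-\lambda^*=0$. This leaves $\nabla f=\mathbb E_\xi\nabla_w\mathcal L$, which completes item 3. ∎

### Proof to Lemma 2

Let $\eta_t=y_{t+1}-\bar\Phi(z_t)$ and $d_t=\|y_t-y^*(w_t)\|_\circ$. With all sums over $0\le t<T$, define
$$
\mathsf E=\sum\mathbb E\|\eta_t\|^2,\qquad \mathsf D=\sum\mathbb E d_t^2,
$$
$$
\mathsf V=\sum\mathbb E\|z_{t+1}-z_t\|^2,\qquad \mathsf W=\sum\mathbb E\|w_{t+1}-w_t\|^2 .
$$
These are finite because the algorithm has finitely many outcomes. The constants below do not depend on $\beta$ or $\gamma$.

Let $\zeta_t$ be the error of the call to $\mathcal A_j$ in iteration $t$. It has mean zero given the past. For $j<J$ and $s=t-2^j$, consider $G=\Phi(z_t;\cdot)-\Phi(z_s;\cdot)$. By Lemma 1 it is $C$-Lipschitz and bounded by $C\|z_t-z_s\|$. Hence
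$$
\|G(\xi)-G(\xi')\|\le C\max\Big\{1,\frac{\|z_t-z_s\|}{h_j}\Big\}\min\{\|\xi-\xi'\|,h_j\}.
$$
Now (3) yields
$$
\mathbb E\|\zeta_t\|^2\le C\frac{b_j}{M_j}\Big(\epsilon^2+4^{-j}\,\mathbb E\|z_t-z_s\|^2\Big). \tag{6}
$$
For $j=J$ the same bound holds without the last term, since $\Phi(z_t;\cdot)$ is $C$-Lipschitz.

We have $\eta_t=\zeta_t$ at level $J$, and $\eta_t=\eta_s+\zeta_t$ otherwise. Unrolling this recursion, an error $\zeta_t$ of level $j$ occurs exactly in $\eta_t,\dots,\eta_{t+2^j-1}$. Martingale differences are orthogonal, so
$$\mathsf E=\sum_t2^{j(t)}\mathbb E\|\zeta_t\|^2.$$
At most $2^{-j}T$ iterations have level $j$. For $j<J$ their intervals $[t-2^j,t)$ are disjoint, so Cauchy–Schwarz gives
$$\sum_{t:\,j(t)=j}\mathbb E\|z_t-z_{t-2^j}\|^2\le2^j\mathsf V.$$
Using (6), $T\epsilon^2=1$ and $b_j/M_j\le\beta\sqrt{\kappa_j/\bar\kappa}$, we obtain
$$
\mathsf E\le C\sum_j\frac{b_j}{M_j}(1+\mathsf V)\le C\beta(1+\mathsf V). \tag{7}
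$$

Next, Lemma 1 gives
$$
d_{t+1}\le\tfrac12d_t+\|\eta_t\|+C\|w_{t+1}-w_t\|,\qquad \|y_{t+1}-y_t\|_\circ\le\|\eta_t\|+\tfrac32d_t .
$$
Assumption 1-3 implies $\mathbb E_\xi\|\xi-\xi_0\|\le2$. Hence $d_0\le2\|y_0-\bar\Phi(w_0,y_0)\|_\circ\le C$. The triangle inequality in $\ell^2$ now shows that
$$
\mathsf D\le C(1+\mathsf E+\mathsf W),\qquad \mathsf V\le C(1+\mathsf E+\mathsf W).
$$
Insert the second bound into (7). For a small constant $\beta$ this gives $\mathsf E\le1+\mathsf W$. The first bound then proves the lemma. ∎

### Proof to Theorem 3

By Lemma 1, $\nabla f$ is $C$-Lipschitz. Since $w_{t+1}-w_t=-\gamma g_t$,
$$
f(w_{t+1})\le f(w_t)-\frac\gamma2\|\nabla f(w_t)\|^2-\Big(\frac1{2\gamma}-C\Big)\|w_{t+1}-w_t\|^2+\frac\gamma2\|g_t-\nabla f(w_t)\|^2 .
$$
The vector $g_t-\nabla f(w_t)$ is a block of $y_t-y^*(w_t)$. Summing and applying Lemma 2 gives
$$
\frac\gamma2\sum_{t<T}\mathbb E\|\nabla f(w_t)\|^2\le\Delta+C\gamma-\Big(\frac1{2\gamma}-C-C\gamma\Big)\mathsf W .
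$$
For a small constant $\gamma$ the last bracket is nonnegative. Dividing by $\gamma T/2$ proves the error bound.

Initialization takes at most $2n+1$ passes. An iteration of level $j$ takes at most $2(b_j+M_j)\le8\beta^{-1}b_j\sqrt{\bar\kappa/\kappa_j}$ passes. All iterations together therefore take at most
$$8\beta^{-1}T\sum_j\sqrt{\kappa_j\bar\kappa}=8\beta^{-1}T\bar\kappa$$
passes. ∎

### Proof to Corollary 4

We have $q_{h_j}\le q_\infty$, $q_{h_j}\le2^j\epsilon$ for $j<J$, and $q_\infty(1)\le2$. So $b_j\le\min\{4^{j+1},b_J\}$ and $\kappa_j\le\min\{2^{j+2},2^{-j}b_J\}$. Summing two geometric series gives
$$
\bar\kappa\le C\sqrt{b_J}. \tag{8}
$$
Clearly $b_J\le N$. It remains to show $q_\infty(b)\le Cb^{-1/p}$, which implies $b_J\le C\epsilon^{-2p/(p+2)}$. This is a standard quantization estimate (see [12]). We prove it to confirm that the constant is independent of $p$.

Center the data and fix $\delta\in(0,1]$. Shell $0$ consists of the samples of norm at most one, and it is nonempty. For $i\ge1$, shell $i$ consists of those with norm in $(2^{i-1},2^i]$. Shell $i$ has mass at most $4^{1-i}$.

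Put $r_i=\delta2^{3i/2}$. In each shell with $r_i\le2^i$, choose a maximal $r_i$-separated set of samples as centers. By comparing volumes, their total number is at most
$$\sum_i(3\cdot2^{-i/2}/\delta)^p\le(12/\delta)^p.$$
Every sample in shell $i$ is within $2r_i$ of a center; if $r_i>2^i$, use a center in shell $0$. The average distance is thus at most $\sum_i4^{1-i}\cdot2r_i\le28\delta$.

Take $\delta=12b^{-1/p}$ if this is at most one, and use $q_\infty(b)\le2$ otherwise. This proves the estimate. The rate in $K$ follows by choosing the smallest dyadic $\epsilon$ for which the resulting bound on the passes is at most $K$. ∎

### Proof to Theorem 5

We first record that
$$
\kappa(\epsilon/2)\le2\kappa(\epsilon). \tag{9}
$$
Indeed, level $j+1$ for $\epsilon/2$ has the same truncation as level $j$ for $\epsilon$, and $4b_j$ centers satisfy its defining inequality. Level $0$ always has $\kappa_0=1$.

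For the upper bounds, run Algorithm 1 at a constant fraction of $\epsilon$ and output a uniformly random iterate. Part (a) then follows from Theorem 3, (2) and (9), and part (b) from Corollary 4.

**Lower bound in (b).** Let $\epsilon\in(0,1]$, and put
$$b=\lfloor\min\{N,\epsilon^{-2p/(p+2)}\}\rfloor,\qquad r=\tfrac12b^{-1/p}.$$
Then $\epsilon\sqrt b\le2r$. By comparing volumes, the ball of radius $1/2$ contains points $\xi_1,\dots,\xi_b$ at mutual distances at least $r$. Distribute the $N$ samples over them as evenly as possible, so that each has mass at most $2/b$.

With $\Gamma$ as in Lemma 7, let
$$\psi(\xi)=\big(\Gamma(9\|\xi-\xi_i\|^2/r^2)\big)_{i\le b}.$$
The coordinates have disjoint supports, so $\|\psi\|\le1$ and $\|D^i\psi\|\le Cr^{-i}$ for $i=1,2$. The matrix $\Sigma$ is diagonal, with the masses as entries.

Lemma 7 therefore applies with $m=1$, $\delta=c\epsilon$ and $\ell=\delta\sqrt b$. It gives $\mathcal K_{\mathcal D}(c\epsilon)\ge c\sqrt b\,\epsilon^{-2}$. Rescaling $\epsilon$ proves (b).

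**Lower bound in (a).** We show that for every $\epsilon=2^{-J}$ with $J\ge1$,
$$
\mathcal K_{\mathcal D}(c\epsilon/J)\ge c\,\kappa(\epsilon)\,\epsilon^{-2}. \tag{10}
$$
Choose $j$ with $\kappa(\epsilon)=\kappa_j$, and write $b=b_j$ and $h=2^j\epsilon$. Since the diameter is at most one, $q_{h_j}=q_h$ even when $j=J$. In particular $b\le4^J$.

If $b\le4J$, then $\kappa(\epsilon)\le4J$. In this case (10) follows from Lemma 7 with $\psi\equiv1$, with both of its parameters $b,m$ equal to one, and with $\ell=\delta=\epsilon/J$. So assume $b>4J$, and put $b'=\lfloor(b-1)/J\rfloor$. Then $b/(2J)\le b'\le b/J$.

*Selecting one scale.* Let $\mu$ be the empirical measure. Let $m(r)$ be the least $\mu$-mass left uncovered by at most $b'$ closed balls of radius $r$ centered in $\mathcal D$.

Take optimal centers for each radius $2^i\epsilon$ with $0\le i<j$. Their union has at most $b-1$ points. Minimality of $b$, and integration of the tail of the distance to this union, give
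$$
\epsilon\sqrt{b-1}<q_h(b-1)\le\epsilon+\sum_{i<j}2^i\epsilon\; m(2^i\epsilon).
$$
Since $b\ge5$, we have $\sqrt{b-1}-1\ge\sqrt b/4$. Hence there is $r\le h$ such that $m=m(r)$ satisfies
$$
rm\ge\epsilon\sqrt b/(4J). \tag{11}
$$

*Extracting a spread-out measure.* This step is a discrete Frostman-type argument. Among the measures $0\le\nu\le\mu$ with $\nu(B(\xi,r/3))\le m/b'$ for all $\xi\in\mathcal D$, take one of largest total mass. We claim that this mass is at least $m$.

Suppose not, and call a ball *tight* if its constraint is an equality. By maximality, every point where $\nu<\mu$ lies in a tight ball. A maximal disjoint family of tight balls has fewer than $b'$ members. The balls of radius $r$ with the same centers cover all tight balls. Outside them $\mu=\nu$, so the uncovered $\mu$-mass is less than $m$. This contradicts the definition of $m$.

We may therefore scale $\nu$ down to have mass exactly $m$.

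*Constructing $\psi$.* Let $\tau=r/(6\sqrt J)$. Let $\xi\mapsto k_\xi$ be the smooth Hilbert-space feature map of the Gaussian kernel,
$$\langle k_\xi,k_{\xi'}\rangle=\exp\big(-\|\xi-\xi'\|^2/(2\tau^2)\big).$$
Differentiating the kernel gives $\|k_\xi\|=1$, $\|Dk_\xi\|\le1/\tau$ and $\|D^2k_\xi\|\le\sqrt3/\tau^2$.

Put $\Sigma_\nu=\int k_\xi\otimes k_\xi\,d\nu$, and define $\Sigma_\mu$ in the same way. Then $\operatorname{tr}\Sigma_\nu=m$ and $\Sigma_\nu\preceq\Sigma_\mu$.

The nonzero eigenvalues of $\Sigma_\nu$ are those of the matrix $\big(\langle k_\xi,k_{\xi'}\rangle\nu(\xi')\big)_{\xi,\xi'}$. At distances above $r/3$, the kernel is at most $e^{-2J}\le1/b'$. Every row sum is thus at most $2m/b'$, and so $\|\Sigma_\nu\|_{\rm op}\le2m/b'$.

Let $Q=\Sigma_\nu^{1/2}\Sigma_\mu^{-1/2}$, using the pseudoinverse. This operator has finite rank, and $Q^*Q\preceq I$. The map $\psi(\xi)=Qk_\xi$ satisfies
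$$\mathbb E_\xi\psi\psi^\top=Q\Sigma_\mu Q^*=\Sigma_\nu.$$
It meets the hypotheses of Lemma 7, with $b'$ in place of $b$ and $\ell=\tau/2$.

By (11), $\ell m/\sqrt{b'}\ge\epsilon/(48J)$. Take $\delta=\epsilon/(48J)$. Since $\ell\le h$,
$$
\frac{b'}{\delta\ell}\ge\frac{b}{\epsilon h}=\kappa(\epsilon)\epsilon^{-2}.
$$
Lemma 7 now proves (10).

Finally, apply (10) at $\epsilon'=2^i\epsilon$, where $J/c\le2^i<2J/c$. This is allowed for small $\epsilon$, and the accuracy on the left of (10) is then at least $\epsilon$. By (9),
$$\mathcal K_{\mathcal D}(\epsilon)\ge c\,8^{-i}\kappa(\epsilon)\epsilon^{-2},$$
which proves (a). ∎

### Proof to Corollary 6

Constants may now depend on $p,k,L_k$. The bound $C\sqrt N\epsilon^{-2}$ is already in Corollary 4.

For the other upper bound, let $B=\lceil\epsilon^{-2p/(p+2k)}\rceil\le4^J$, and run Algorithm 1 with $b_j=\min\{4^j,B\}$. When $4^j<B$, the estimator $\mathcal A_j$ still satisfies (3), since $q_j\le h_j=\epsilon\sqrt{b_j}$.

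At the remaining levels, let $IG$ be the piecewise polynomial interpolant of $G$, of degree $k-1$ in each variable, on a regular grid in $[-1,1]^p$ with $\Theta(B)$ nodes. Replace $\mathcal A_j[G]$ by $\mathbb E_\xi IG$ plus the average of $G-IG$ over $M_j$ uniform samples. This is unbiased and uses $O(b_j)+M_j$ values of $G$. Taylor's theorem gives
$$\|G-IG\|_\infty\le CB^{-k/p}\le C\epsilon\sqrt B.$$
So (6) holds, and the proofs of Lemma 2 and Theorem 3 apply. As in (8), the number of passes is at most $C\sqrt B\,\epsilon^{-2}$.

For the lower bound, repeat the proof of Theorem 5(b) with $b=\lfloor\min\{N,\epsilon^{-2p/(p+2k)}\}\rfloor$. Now $\ell=c\epsilon\sqrt b\le c(2r)^k$. The only nonzero block of $\Phi$ in the hard network is $\nabla_wF_1$, and
$$\|D_\xi^k\nabla_wF_1\|\le C\delta\sqrt b\,r^{-k}=C\ell r^{-k}.$$
For small $c$ this is at most $L_k$. The network belongs to the restricted class, and reaching accuracy $c\epsilon$ on this family takes at least $c\sqrt b\,\epsilon^{-2}$ passes. ∎
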